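# SHADE: An Asymptotic Disclosure Frontier for Sequential Class Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated eraser can hide a class in released features while barely changing other inputs. We show that this selectivity discloses who asked to be forgotten, and we determine by how much. Consider a service that honors deletion requests in $n$ rounds and releases a feature map after each. Every release has relative retain cost at most $\delta$ on fresh identities, and lets each past requester be matched with probability at most $\varepsilon$ at a vanishing false-match rate. For independent Gaussian identities whose samples have correlation $\rho$ with their class center, the least mutual information between a requester and the releases, over all measurable randomized erasers, is
$$(1+o(1))\,\frac{1-\delta-\varepsilon}{\rho^{2}}\,\log\frac n\delta .$$
This holds when $1-\delta-\varepsilon$ is bounded away from zero, $n/\delta\to\infty$, both $n/\delta$ and the inverse false-match rate are subexponential in the stable rank of the readout, and each round has $o(d/\log(n/\delta))$ requests in dimension $d$. The lower bound also applies to the differential privacy parameter, and comes from an explicit attack. A closed-form source-free eraser, SHADE, attains the information bound, whereas linear erasers leak an amount at least proportional to the stable rank. When the retain cost is small relative to the false-match rate, a logarithmic lower bound holds for every population whose identities can be verified with a margin.

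## 1 Introduction

Representation-level unlearning asks that a deleted class be unrecognizable from the features a model releases. For a face or speaker model, a class is a person. Retraining without that person is not enough, since good features also separate identities they were never trained on (Cai, Kim, and Joo 2026). The feature map itself has to be edited.

Cai et al. (2026) find the least retain cost of a linear edit, which they call the entanglement frontier. Their eraser, SCOPE, gets below it by acting mainly on inputs that a gate assigns to a forget class. The edit is cheap enough to repeat after every request.

Such a gate is also a detector for the people it protects. The fact that someone requested deletion can itself be sensitive, and an observer may compare successive releases. A service has several possible defenses. It can add noise to the gate, erase decoys, redraw the gate at each release, or use an edit with no explicit gate. *How much must a service disclose about the people it forgets?*

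We answer this to first order, including the constant. A gate that persists across releases dates each request, because an observer sees when it switches on. A gate that is redrawn gives the observer repeated measurements. No combination of the two avoids a logarithmic loss, and in the Gaussian model no other kind of edit does better.

Our contributions are the following.

- We determine the disclosure frontier for high-dimensional Gaussian identities, over all erasers (Theorem 1). In particular, a bounded privacy parameter cannot support an unbounded number of releases in this regime.
- We give a score, computed from input–output behavior alone, that picks a requester out of a line-up of size polynomial in $n/\delta$ (Proposition 2 and Corollary 1).
- We attain the frontier with **SHADE (Subsampled Halfspace Append-only Deniable Erasure)**, and show that linear erasers are far from it (Proposition 1).
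- At small retain cost, we extend the lower bound to every population with a verification margin. With bounded features and one request per round, it is sharp for large closed sets of classes and for independent discrete coordinates (Theorem 2).

## 2 Related Work

Cai et al. (2026) bound the retain cost and residual recovery of a gate. Cai, Kim, and Joo (2026) make edited features resemble retained ones, and Öztürk et al. (2026) study identity removal in face embeddings. Our subject is what the edit reveals about the request. This danger was noted as a Streisand effect by Golatkar, Achille, and Soatto (2020), and Chen et al. (2021) attack pairs of model versions empirically. Radić, Singhal, and Sanyal (2026) bound what a model must memorize before a deletion, while we bound what is disclosed after it.

A single gate is a noisy membership filter. Guo and Li (2026) characterize the information in a static filter with exact keys. Similarity queries are treated by Kirsch and Mitzenmacher (2006), Ingber, Courtade, and Weissman (2015), and Biton et al. (2026). Feldman, Kornowski, and Lyu (2025) obtain memorization bounds from strong data processing, which we also use. For one release of an explicit gate, our formula is what these ideas suggest. The new parts are the sharp dependence on the release history and the extension to arbitrary erasers.

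Lower bounds of order $\log n$ are known for private continual counting (Dwork et al. 2010; Cohen et al. 2024), and for privately learning thresholds through the greater-than problem (Feldman and Xiao 2014). They do not give the constant obtained here. Our key inequality is a discrete relative of classical estimates for the Hilbert transform of a set (Loomis 1946; Stein and Weiss 1959). A similar kernel appears in the discrepancy of greater-than (Srinivasan and Yehudayoff 2023). SHADE builds on locality-sensitive filters (Becker et al. 2016) and, for pure privacy, on cap sampling (Bhowmick et al. 2018; Asi, Feldman, and Talwar 2022).

## 3 Theoretical Analysis

A *population* consists of a law $\pi$ on identities $\mu$ and a kernel $\mathsf K$ that draws a feature $z\in\mathbb R^d$ from an identity. A *stranger* is a feature of a fresh independent identity, and has law $\gamma=\pi\mathsf K$. For a fixed nonzero readout matrix $W$, put
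$$\langle x,y\rangle_W=\frac{(Wx)^\top Wy}{\|W\|_F^2},\qquad \|x\|_W^2=\langle x,x\rangle_W,\qquad s=\frac{\|W\|_F^2}{\|W\|_{\rm op}^2}\le d .$$
Thus $s$ is the stable rank of $W$. We write $|x|$ for the Euclidean norm and use natural logarithms. All proofs are in the appendix.

**Definition 1 (Sequential unlearner).** In each round $c=1,\dots,n$, the unlearner receives $m$ new identities, the *requesters*, drawn independently from $\pi$. It releases a description of a map $T_c:\mathbb R^d\to\mathbb R^d$. This map may depend on all requests so far and on a seed independent of all requests. It may also use fresh randomness on each query. The *history* $\Theta$ is the list of the $n$ descriptions.

All dependences are jointly measurable. The seed can contain any amount of retain data, so the lower bounds are not limited to source-free methods.

**Retain cost.** We require $\mathbb E\|T_k(z)-z\|_W^2\le\delta$ for every $k$, where $z$ is a stranger. This is the squared logit perturbation of Cai et al. (2026), normalized and averaged over the population and the history.

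**Deletion criterion.** We use verification, which is meaningful even for a single forget class. A *probe* is a set $B\subseteq\mathbb R^d$ chosen with knowledge of the history and the requesters. It is *admissible* for $T_k$ if, given these, a stranger has $T_k(z)\in B$ with probability at most $\varphi$. For each requester $\mu$ of round $c$, each $k\ge c$, and each admissible probe, we require
$$\Pr[T_k(z)\in B]\le\varepsilon,\qquad z\text{ a fresh sample of }\mu,$$
where the probability is over all randomness. Deletion is therefore immediate and permanent. An unlearner that meets both requirements is *valid*. Write
$$\Delta=1-\delta-\varepsilon,\qquad \ell=\log(n/\delta).$$

**Disclosure.** The *leakage* $L$ is the average of $I(\mu;\Theta)$ over the $nm$ requesters. The unlearner is *$(\lambda,\zeta)$-private* if
$$\Pr[\Theta\in E]\le e^\lambda\Pr[\Theta'\in E]+\zeta$$
for every event $E$, whenever $\Theta$ and $\Theta'$ come from request lists that differ in one identity.

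**Assumption 1 (Gaussian identities).** For a fixed $\rho\in(0,1)$, we have $z=\rho\mu+\sqrt{1-\rho^2}\,\xi$, with $\mu,\xi$ independent $\mathcal N(0,I_d)$.

This is a shared-covariance class model with isotropic retain second moment, in which the class centers are random.

**Assumption 2 (Scaling).** As $d\to\infty$, $\varepsilon\in(0,1)$ is fixed while $n,m,\delta,\varphi,W$ may vary. The gap $\Delta$ is bounded below by a positive constant, $\ell\to\infty$, $\varphi\to0$, and $\ell+\log(1/\varphi)=o(s)$.

**The disclosure frontier.** When $\Delta\le0$, an unlearner can ignore the requests and release the zero map with probability $1-\varepsilon$. The next theorem gives the price of doing better.

**Theorem 1 (Disclosure frontier).** *Under Assumptions 1 and 2:*

*(a) Every valid unlearner satisfies*
$$L\ \ge\ (1-o(1))\,\frac{\Delta\,\ell}{\rho^2}.$$
*If it is $(\lambda,\zeta)$-private with $\zeta\to0$, then $\lambda$ satisfies the same bound.*

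*(b) If $m\ell=o(d)$, some valid unlearner has $L\le(1+o(1))\,\Delta\ell/\rho^2$.*

*(c) If $m=1$, some valid unlearner is $(\lambda,0)$-private with $\lambda=(1+o(1))\,\ell/\rho^2$.*

Parts (a) and (b) determine the optimal leakage. For $m=1$, parts (a) and (c) determine the optimal privacy parameter up to the factor $\Delta$, which is close to one for an accurate eraser.

The batch size $m$ does not appear in the formula. At small $\delta$, serving $K$ requests together costs $\Delta\rho^{-2}\log(1/\delta)$ per person to first order, provided $K\log(1/\delta)=o(d)$. Serving them one at a time costs $\Delta\rho^{-2}\log(K/\delta)$.

Linear erasers disclose much more, even in a single release.

**Proposition 1 (Linear erasers).** *Under Assumptions 1 and 2, a valid unlearner whose released maps are deterministic linear maps has $L=\Omega(s)$.*

**Dating a request.** Fix a threshold $\theta>0$, and say that $T_k$ *moves* $z$ if $\|T_k(z)-z\|_W^2\ge\theta$. An observer submits $z$ to every release and sets $b_k=1$ if $T_k$ moves it, and $b_k=0$ otherwise. The evidence for a request in round $c$ is
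$$H_c(b)=\sum_{k=1}^n h_{k-c}\,b_k,\qquad h_j=\frac12\log\frac{1+(j+1)^2}{1+j^2}.$$
The weights are positive for $j\ge0$, negative for $j<0$, and asymptotic to $1/j$. All time scales therefore carry about the same weight. The following deterministic inequality says that one sequence cannot give strong evidence for many rounds.

**Lemma 1 (Onset inequality).** *For every $b\in\{0,1\}^n$,*
$$\sum_{c=1}^n\big(e^{H_c(b)}-1\big)_+\ \le\ (3+2\log n)\sum_{k=1}^n b_k .$$

Averaging over samples of the same identity amplifies this evidence. Let $\vartheta\le1$ be the *contraction constant* of the population, the least number such that
$$\mathrm{KL}(q\mathsf K\,\|\,\gamma)\le\vartheta\,\mathrm{KL}(q\,\|\,\pi)\quad\text{for all laws }q .$$
It is positive unless features are independent of identities. Under Assumption 1 it equals $\rho^2$, by the decay of entropy along the Ornstein–Uhlenbeck semigroup (Gross 1975). Define
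$$F_c=H_c(b)+b_c\log\frac1\delta,\qquad Z_c(\Theta)=1+\mathbb E_{z\sim\gamma}\,e^{F_c},$$
$$S_c(\Theta,\mu)=\frac1\vartheta\Big(\mathbb E_{z\sim\mathsf K(\mu)}F_c-\log Z_c(\Theta)\Big).$$
Both expectations hold $\Theta$ fixed and include the query randomness.

**Proposition 2 (Disclosure score).** *Consider any population with $\vartheta>0$ and any sequential unlearner with retain cost at most $\delta<1$.*

*(i) For every history, $\int e^{S_c(\Theta,\mu)}\,\pi(d\mu)\le1$ and $S_c\le(\ell+1)/\vartheta$.*

*(ii) Let $\mu_c$ be the requester in a fixed position of round $c$. Suppose each $T_k$ with $k\ge c$ moves a fresh sample of $\mu_c$ with probability at least $1-\varepsilon_c$, where the $\varepsilon_c\in[0,1]$ have average $\bar\varepsilon$. Then*
$$\frac1n\sum_{c=1}^n\mathbb E\,S_c(\Theta,\mu_c)\ \ge\ \frac1\vartheta\left[\Big(1-\bar\varepsilon-\frac\delta\theta\Big)\ell-2-\log\Big(2+\frac{4+2\log n}{\theta}\Big)\right].$$

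By (i), an independent identity scores above $v$ with probability at most $e^{-v}$. The score is thus an attack with a controlled false-accusation rate.

**Corollary 1 (Line-up).** *Under Assumptions 1 and 2, take a valid unlearner with $L=o(s)$, and fix $0<\beta<\liminf\Delta$. For a suitable $\theta$, a uniformly chosen requester has a higher score for its round than each of $\lfloor(n/\delta)^{\beta/\rho^2}\rfloor$ independent identities, with probability at least $(\Delta-\beta)/(1-\beta)-o(1)$.*

**General populations.** At small retain cost, a margin can replace the Gaussian model.

**Assumption 3 (Verification margin).** There are a constant $\theta>0$ and sets $B_\mu$ with the following properties. Write $D(z)=\{y:\|y-z\|_W^2<\theta\}$ and draw $\mu\sim\pi$. A sample $z$ of $\mu$ has $D(z)\subseteq B_\mu$ with probability $1-o(1)$. A stranger has $D(z)\cap B_\mu\ne\emptyset$ with probability $o(\varphi)$.

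**Theorem 2 (General populations).** *Consider a sequence of problems satisfying Assumption 3, with $\varepsilon\in(0,1)$ fixed, $\varphi\to0$, and $\delta=o(\varphi)$. Every valid unlearner has*
$$L\ge(1-\varepsilon-o(1))\,\ell/\vartheta ,$$
*and $\lambda$ satisfies the same bound under $(\lambda,o(1))$-privacy. Suppose also that $m=1$ and that $\|z\|_W$ is bounded by a constant. Then the bound on $L$ is sharp in two cases.*

*(a) Closed set. The law $\pi$ is uniform on $C$ identities, $C\delta/n\to\infty$, and some classifier recovers the identity from $z$ with probability $1-o(1)$. The least leakage is then $(1+o(1))(1-\varepsilon)\ell$.*

*(b) Independent coordinates. The pairs $(\mu_i,z_i)$, $i\le d$, are i.i.d. from a fixed law on finite alphabets with contraction constant $\vartheta_1$, and $\ell=o(d)$. The least leakage is then $(1+o(1))(1-\varepsilon)\ell/\vartheta_1$.*

In case (a), the service can recognize every identity in advance. This removes the amplification factor, but the logarithm remains.

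## 4 Subsampled Halfspace Append-only Deniable Erasure

SHADE adds one noisy halfspace per round and never changes an earlier one. An input in any of these halfspaces is replaced by a synthetic stranger. The construction uses the requesters' centers and the Gaussian model, and needs neither retain data nor training.

> **Algorithm 1: SHADE**
>
> **Parameters:** a slack $0<\eta\le\varepsilon/4$, and
> $$t=\sqrt{2\log\frac{4n}{\eta\delta}},\qquad a=\frac{(1+\eta)t}{\rho},\qquad u=1-(1-\eta)\delta,\qquad p=\frac{\Delta+2\eta}{u}.$$
>
> 1. With probability $1-u$, release $T_c\equiv0$ in every round. Otherwise perform steps 2–4 in each round $c$.
> 2. Select each new requester independently with probability $p$.
> 3. Draw $g_c\sim\mathcal N(0,I_d)$. Set $w_c=g_c+a\sum_{\mu\text{ selected}}\mu/|\mu|$ and $G_c=\{z:w_c^\top z>t|w_c|\}$.
> 4. Release $w_c$. The map $T_c$ returns a fresh draw from $\gamma$ if $z\in G_1\cup\dots\cup G_c$, and returns $z$ otherwise.

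**The three factors.** Each halfspace may cover only about a $\delta/n$ share of the strangers, which gives $t^2/2\approx\ell$. Noisy samples must cross the threshold, which gives the factor $\rho^{-2}$. Steps 1 and 2 spend the allowed retain cost and recovery, which gives the factor $\Delta$. Step 1 matters to first order only when $\delta$ does not vanish.

**Pure privacy.** For Theorem 1(c), take $m=1$ and change how $w_c$ is drawn. If the requester $\mu$ is selected, draw $w_c$ from $\mathcal N(0,I_d)$ conditioned on $w_c^\top\mu/|\mu|>a$. Otherwise draw it from $\mathcal N(0,I_d)$. When $\mu=0$, read $\mu/|\mu|$ as a fixed unit vector.

## 5 Conclusion

Hiding chosen identities while preserving the others discloses who was chosen. In the high-dimensional Gaussian model, the least disclosure per person is $(1-\delta-\varepsilon)\rho^{-2}\log(n/\delta)$ to first order. Noisy gates attain it, and batching requests reduces it. The sharp results are asymptotic, assume independent requesters, and use a verification criterion for deletion. We report no experiments. The exact constant for the differential privacy parameter, when $\delta+\varepsilon$ does not vanish, remains open.

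## Appendix

### A Standard tools

The Donsker–Varadhan inequality states that, for bounded $F$,
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F. \tag{1}$$

For a requester $\mu$, let $P$ be the joint law of $(\Theta,\mu)$ and let $Q$ be the product of its marginals. Extend both laws by the same further sampling of features and query outputs. Then $\mathrm{KL}(P\|Q)=I(\mu;\Theta)$. Taking $F=\mathbf 1_E\log(1/Q(E))$ in (1) gives
$$P(E)\le\frac{I(\mu;\Theta)+\log2}{\log(1/Q(E))}. \tag{2}$$
The law $Q$ also arises by running the unlearner with an independent identity in place of $\mu$. Averaging the privacy inequality over request lists therefore gives, for a $(\lambda,\zeta)$-private unlearner,
$$P(E)\le e^\lambda Q(E)+\zeta. \tag{3}$$

A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$, and deviates from its mean by more than $v$ with probability at most $2e^{-v^2/(2\kappa^2)}$. The function $\|\cdot\|_W$ is $s^{-1/2}$-Lipschitz and has mean square one. Hence, for fixed $\eta>0$ and $z\sim\mathcal N(0,I_d)$,
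$$\Pr\big[\|z\|_W^2<1-\eta/2\big]\le e^{-\Omega(s)},\qquad \mathbb E\big(\|z\|_W^2-2\big)_+\le e^{-\Omega(s)}. \tag{4}$$

### B Proof of Lemma 1

Define the rational function
$$R(x)=\prod_{k:\,b_k=1}\frac{k+1-x}{k-x}.$$
With $\mathrm i=\sqrt{-1}$, we have $|R(c+\mathrm i)|=e^{H_c(b)}$.

Let the maximal runs of ones in $b$ be $\{\alpha_r,\dots,\beta_r-1\}$, so that $\alpha_1<\beta_1<\alpha_2<\beta_2<\cdots$. The product telescopes on each run. Partial fractions give
$$R(x)=\prod_r\frac{\beta_r-x}{\alpha_r-x}=1+\sum_r\frac{\omega_r}{\alpha_r-x},\qquad \omega_r=(\beta_r-\alpha_r)\prod_{r'\ne r}\frac{\beta_{r'}-\alpha_r}{\alpha_{r'}-\alpha_r}.$$
For $r'\neq r$, the points $\alpha_{r'}$ and $\beta_{r'}$ lie on the same side of $\alpha_r$. Thus every $\omega_r$ is positive. Comparing the coefficients of $1/x$ at infinity gives
$$\sum_r\omega_r=\sum_r(\beta_r-\alpha_r)=\sum_kb_k .$$
By the triangle inequality,
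$$\sum_{c=1}^n\big(|R(c+\mathrm i)|-1\big)_+\le\sum_r\omega_r\sum_{c=1}^n\frac1{\sqrt{1+(\alpha_r-c)^2}}.$$
The inner sum is at most $1+2\sum_{j=1}^{n-1}1/j\le3+2\log n$. ∎

### C Proof of Proposition 2

The weights $h_j$ telescope. The positive coefficients of $F_c$, which belong to $k\ge c$, sum to
$$A_c=\tfrac12\log\big(1+(n-c+1)^2\big)+\log(1/\delta)\le\ell+1 .$$
Since $\log n!\ge n(\log n-1)$, the average of the $A_c$ is at least $\ell-1$. The negative coefficients have total magnitude $\frac12\log(1+(c-1)^2)\le\log n\le\ell$.

**(i)** The upper bound on $S_c$ follows from $F_c\le A_c$ and $Z_c\ge1$. Fix $\Theta$, and let $q$ be the law proportional to $e^{S_c}\pi$. Apply (1) to $F_c$, with $z\sim q\mathsf K$ against $z\sim\gamma$ and the same query randomness. This gives
$$\vartheta\int S_c\,dq\le\mathrm{KL}(q\mathsf K\|\gamma)\le\vartheta\,\mathrm{KL}(q\|\pi)=\vartheta\Big(\int S_c\,dq-\log\int e^{S_c}d\pi\Big).$$
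Hence $\int e^{S_c}d\pi\le1$.

**(ii)** By Markov's inequality, each release moves a stranger with probability at most $\delta/\theta$. For $k<c$, the map $T_k$ is independent of $\mu_c$, so the same bound holds for a sample of $\mu_c$. For such a sample,
$$\mathbb EF_c\ge A_c-\varepsilon_c(\ell+1)-\frac\delta\theta\,\ell .$$
The average of the right side over $c$ is at least $(1-\bar\varepsilon-\delta/\theta)\ell-2$.

It remains to bound the normalizers. For every $b$,
$$e^{F_c}=\delta^{-b_c}e^{H_c}\le1+\frac{b_c}\delta+\frac{(e^{H_c}-1)_+}{\delta}.$$
Average over $c$, apply Lemma 1, and take expectations over the history and a stranger:
$$\frac1n\sum_c\mathbb EZ_c\le2+\frac{4+2\log n}{\delta}\cdot\frac\delta\theta .$$
Jensen's inequality bounds the average of $\mathbb E\log Z_c$ by the logarithm of the right side. ∎

### D Lower bounds for Gaussian identities

We first show that an eraser with little information about a requester can hide that requester only by a displacement about as large as erasing the whole feature. This reduces arbitrary erasers to gates without losing a constant.

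**Lemma 2.** *Under Assumptions 1 and 2, fix $\eta\in(0,1/2)$ and set $\theta=1-\eta$. Let $T$ be a possibly randomized map determined by $\Theta$ that meets the deletion criterion for a requester $\mu$. There is an event $E$ with $Q(E)\le e^{-\Omega(s)}$ such that, for a fresh sample $z$ of $\mu$,*
$$P(T\text{ moves }z)\ge1-\varepsilon-P(E).$$
*The bound on $Q(E)$ is uniform over $T$ and the requester.*

*Proof.* Put $y=T(z)$, $\tau=\frac\rho2\sqrt{\eta/2}$, and
$$B=\{x:\langle x,\mu\rangle_W>\tau\|x\|_W\}.$$
Let $E$ be the union of three events:

1. $B$ is not admissible for $T$;
2. $\|z\|_W^2<1-\eta/2$;
3. $\langle y,\mu-\rho z\rangle_W<-\tau\|y\|_W$.

For fixed $x$ and a standard Gaussian vector $g$, the variable $\langle x,g\rangle_W$ is a centered Gaussian with variance at most $\|x\|_W^2/s$. Under $Q$, the identity $\mu$ is independent of a stranger's output. The expected false-match rate of $B$ is therefore at most $e^{-\tau^2s/2}$. By Markov's inequality, event 1 has $Q$-probability at most $e^{-\tau^2s/2}/\varphi=e^{-\Omega(s)}$.

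Event 2 is bounded by (4). Under $Q$, the vector $\mu-\rho z$ has law $\mathcal N(0,(1-\rho^2)I_d)$ and is independent of $(\Theta,z,y)$. So event 3 has $Q$-probability at most $e^{-\tau^2s/2}$.

Suppose that $E$ fails and $T$ does not move $z$. Then $\|z-y\|_W^2<\|z\|_W^2-\eta/2$, so
$$\langle y,z\rangle_W>\tfrac12\big(\|y\|_W^2+\eta/2\big)\ge\sqrt{\eta/2}\,\|y\|_W .$$
It follows that $\langle y,\mu\rangle_W>2\tau\|y\|_W-\tau\|y\|_W$, that is, $y\in B$. Apply the deletion criterion to the probe that equals $B$ when $B$ is admissible and is empty otherwise. It gives $\varepsilon\ge P(T\text{ does not move }z)-P(E)$. ∎

**Proof of Theorem 1(a).** For the leakage claim we may assume $L\le2\ell/\rho^2$, so $L=o(s)$. For the privacy claim we may likewise assume $\lambda=o(s)$.

Fix $\eta$ and apply Lemma 2 to each requester and each release from its round onward. By (2) or (3), the error $P(E)$ has a bound that does not depend on the release and whose average over requesters is $o(1)$. Apply Proposition 2(ii) with $\vartheta=\rho^2$ to each of the $m$ positions, and average. The score $S$ of a uniformly chosen requester satisfies
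$$\mathbb ES\ge\Big(1-\varepsilon-\frac\delta{1-\eta}-o(1)\Big)\frac\ell{\rho^2},$$
where we used $\log(2+\log n)=o(\ell)$. Letting $\eta\to0$ sufficiently slowly,
$$\mathbb ES\ge(\Delta-o(1))\,\ell/\rho^2. \tag{5}$$

By (1) and Proposition 2(i), each requester satisfies $I(\mu;\Theta)\ge\mathbb E_PS_c$. Hence $L\ge\mathbb ES$.

For a private unlearner, (3) and Proposition 2(i) give $P(S_c>v)\le e^{\lambda-v}+\zeta$. Integrating this tail bound, capped at one, over $0\le v\le(\ell+1)/\vartheta$ gives
$$\mathbb ES\le\lambda+1+\zeta(\ell+1)/\vartheta. \tag{6}$$
Both claims now follow from (5), since $\Delta$ is bounded away from zero. ∎

**Proof of Corollary 1.** The derivation of (5) needs only $L=o(s)$. So $X=\rho^2S/\ell$ has mean at least $\Delta-o(1)$ and is at most $1+o(1)$. With $\beta'=\beta+\ell^{-1/2}$, it follows that
$$\Pr[X>\beta']\ge\frac{\Delta-\beta}{1-\beta}-o(1).$$
By Proposition 2(i) and a union bound, some independent identity in the line-up scores above $\beta'\ell/\rho^2$ with probability at most $e^{-\sqrt\ell/\rho^2}=o(1)$. ∎

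**Proof of Proposition 1.** Suppose $L=o(s)$ along a subsequence, and choose a requester with $I(\mu;\Theta)=o(s)$. Let $\Pi$ be the orthogonal projector onto $(\ker T_n)^\perp$.

Given the history, $\Pi z$ is a function of $T_nz$. Hence $\Pi$ also meets the deletion criterion. For a stranger, $\Pi z=\mathbb E[z\mid T_nz,\Theta]$. The conditional cost $\delta_\Pi=\mathbb E[\|z-\Pi z\|_W^2\mid\Theta]$ therefore has mean at most $\delta$.

Fix a small $\eta$ and set $\theta=1-\eta$. The event $\delta_\Pi>1-2\eta$ has probability at most $\delta/(1-2\eta)$. The function $z\mapsto\|z-\Pi z\|_W$ is $s^{-1/2}$-Lipschitz. So the event that $\delta_\Pi\le1-2\eta$ and $\Pi$ moves $z$ has $Q$-probability $e^{-\Omega(s)}$, and by (2) it has $P$-probability $o(1)$. Comparing with Lemma 2, applied to $\Pi$, gives
$$1-\varepsilon\le\frac\delta{1-2\eta}+o(1).$$
For small $\eta$ this contradicts the lower bound on $\Delta$. ∎

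### E Analysis of SHADE

We begin with a bound valid in any population. Suppose $T$ replaces inputs in a set $G$ by fresh draws from $\gamma$ and leaves other inputs unchanged. A probe $B$ has false-match rate at least $\gamma(B)-\gamma(G)$. An admissible probe thus has $\gamma(B)\le\varphi+\gamma(G)$. For a sample $z$ of a requester,
$$\Pr[T(z)\in B]\le\Pr[z\notin G]+\varphi+\mathbb E\gamma(G). \tag{7}$$

**Proof of Theorem 1(b).** Fix $\eta$. The parameters satisfy
$$u(1-p)=\varepsilon+\eta\delta-2\eta\in[\varepsilon/2,\ \varepsilon-\eta],$$
so $p\in(0,1)$.

*Retain cost.* The union of the halfspaces has $\gamma$-measure at most $ne^{-t^2/2}=\eta\delta/4$. Replacing $z$ costs $\|z\|_W^2+1\le3+(\|z\|_W^2-2)_+$ in conditional expectation, and the zero map has cost one. By (4), the retain cost is at most
$$(1-\eta)\delta+\tfrac34\eta\delta+e^{-\Omega(s)}.$$
This is at most $\delta$ for large $d$, since $\log(1/\delta)=o(s)$.

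*Deletion.* Condition on a requester $\mu$ of round $c$ being selected. Write $w_c=a\mu/|\mu|+w'$, where $w'$ is independent of $(\mu,z)$. The vectors in the sum defining $w_c$ are independent and centered, so $\mathbb E|w_c-g_c|^2\le a^2m=o(d)$. Thus $|w_c|$, $|w'|$ and $|\mu|$ are all $(1+o_P(1))\sqrt d$. Moreover,
$$w_c^\top z=a\rho|\mu|+a\sqrt{1-\rho^2}\,\frac{\mu^\top\xi}{|\mu|}+w'^\top z,$$
and both $\mu^\top\xi/|\mu|$ and $w'^\top z/|w'|$ are standard normal. Hence
$$\frac{w_c^\top z}{|w_c|}=(1+\eta+o_P(1))\,t+O_P(1).$$
Since $t\to\infty$, we have $z\in G_c$ with probability $1-o(1)$. Under the zero map, an admissible probe excludes $0$ and never matches. By (7), the match probability for every $k\ge c$ is at most
$$u(1-p)+\varphi+\eta\delta/4+o(1),$$
which is at most $\varepsilon$ for large $d$.

*Leakage.* Condition on the other requesters and on the coins in steps 1 and 2. These are independent of $\mu$, so conditioning cannot decrease $I(\mu;\Theta)$. The history now depends on $\mu$ only if $\mu$ was selected, which has probability $up$. In that case $w_c$ is a Gaussian vector with identity covariance, shifted by a vector of length $a$ from a law that does not depend on $\mu$. Therefore
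$$I(\mu;\Theta)\le up\,\frac{a^2}2=(\Delta+2\eta)(1+\eta)^2\,\frac{\ell+\log(4/\eta)}{\rho^2}.$$
Let $\eta\to0$ sufficiently slowly. ∎

**Proof of Theorem 1(c).** The bound on retain cost is unchanged. For a selected requester, $w_c^\top\mu>a|\mu|$. Also $|w_c|=(1+o_P(1))\sqrt d$, because the component of $w_c$ along $\mu$ is $a+O_P(1)$ and $a^2=o(d)$. Since $w_c^\top\xi/|w_c|$ is standard normal, deletion follows as before.

Let $\Phi$ be the standard normal distribution function. For every $\mu$, the density of $w_c$ with respect to $\mathcal N(0,I_d)$ lies between $1-p\ge\varepsilon/2$ and $1/\Phi(-a)$. The vectors of the other rounds are drawn independently and do not use $\mu$. The history is therefore $(\lambda,0)$-private with
$$\lambda=\log\frac{2}{\varepsilon\,\Phi(-a)}=(1+o(1))(1+\eta)^2\frac{\ell}{\rho^2}.$$
Again let $\eta\to0$ sufficiently slowly. ∎

### F Proof of Theorem 2

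**Lower bound.** Use the threshold $\theta$ of Assumption 3. A stranger's output lies in $B_\mu$ only if the stranger is moved or $D(z)$ meets $B_\mu$. The expected false-match rate of $B_\mu$ is thus at most $\delta/\theta+o(\varphi)=o(\varphi)$. So $B_\mu$ is admissible with probability $1-o(1)$.

An unmoved sample of $\mu$ with $D(z)\subseteq B_\mu$ has its output in $B_\mu$. The deletion criterion therefore forces each release from the requester's round onward to move its samples with probability at least $1-\varepsilon-o(1)$, uniformly. Proposition 2 gives $\mathbb ES\ge(1-\varepsilon-o(1))\ell/\vartheta$. The inequalities $L\ge\mathbb ES$ and (6) hold in any population, and they give both claims.

**Upper bounds.** Let $\|z\|_W\le M$, put $\alpha=\delta/(4M^2n)$, and fix $0<\eta<\varepsilon$. Suppose that from a requester we can draw a description of a set $G$ with three properties:

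- $\mathbb E\gamma(G)\le\alpha$;
- a fresh sample of the requester lies in $G$ with probability $1-o(1)$;
- the description has mutual information at most $J$ with the requester.

In each round, add such a set with probability $1-\varepsilon+\eta$. Replace inputs in the union of the sets by fresh strangers. The retain cost is at most $4M^2n\alpha=\delta$. By (7), the match probability is at most $\varepsilon-\eta+o(1)$. The leakage is at most $(1-\varepsilon+\eta)J$. It remains to construct $G$.

*(a)* Draw a uniform set of $\lfloor\alpha C\rfloor$ identities containing the requester. Let $G$ consist of the features that the classifier assigns to this set. Unconditionally the set is uniform, so $\mathbb E\gamma(G)\le\alpha$. The second property follows from the accuracy of the classifier. Given the set, the requester is uniform on it, so
$$J=\log\big(C/\lfloor\alpha C\rfloor\big)=\ell+O(1).$$
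Since $\vartheta\le1$, this matches the lower bound as $\eta\to0$.

*(b)* The contraction constant of a product of i.i.d. finite pairs equals that of one pair (Ahlswede and Gács 1976; Anantharam et al. 2013). So $\vartheta=\vartheta_1$. Let $\pi_1,\mathsf K_1,\gamma_1$ be the one-coordinate laws and kernel. By continuity, we can choose $q$ with the same support as $\pi_1$ such that
$$D_{\rm in}=\mathrm{KL}(q\|\pi_1)\quad\text{and}\quad D_{\rm out}=\mathrm{KL}(q\mathsf K_1\|\gamma_1)>0$$
satisfy $D_{\rm in}/D_{\rm out}\le(1+\eta)/\vartheta_1$.

Take $r=\lceil(1+\eta)\log(1/\alpha)/D_{\rm out}\rceil$ disjoint blocks of coordinates, each of size $\lfloor d/r\rfloor\to\infty$. Put $f=q/\pi_1$. In block $j$, select one index $i_j$ with probability proportional to $f(\mu_{i_j})$. Release the indices and set
$$G=\Big\{z:\prod_{j=1}^r\frac{q\mathsf K_1(z_{i_j})}{\gamma_1(z_{i_j})}\ge\frac1\alpha\Big\}.$$
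For a stranger the product has mean one, so $\gamma(G)\le\alpha$.

For the requester, the selected symbols $\mu_{i_j}$ are i.i.d. with a law that tends to $q$. The logarithms of the factors are then i.i.d. and bounded, with mean $D_{\rm out}+o(1)$. By Chebyshev's inequality, $z\in G$ with probability $1-o(1)$.

Write bars for averages over a block. The expected divergence of a selected index from a uniform index is
$$\mathbb E\Big[\,\overline{f\log f}\big/\bar f-\log\bar f\,\Big]\longrightarrow D_{\rm in},$$
by the law of large numbers and bounded convergence. Hence
$$J\le r\,(D_{\rm in}+o(1))\le\big((1+\eta)^2+o(1)\big)\,\ell/\vartheta_1 .$$
Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
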